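# The Trade-off between Stations and Deviation Tolerance for the Refueling Station Location Problem with Routing in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the refueling station location problem with routing (RSLP-R), drivers of limited-range vehicles accept a bounded detour to refuel. We ask how many stations this tolerance saves. We answer the question, up to absolute constant factors, for a square territory in which travel is along straight lines and stations may be placed anywhere. Let the vehicles have range $r$ and relative tolerance $0<\varepsilon\le1$, let $\ell\ge r$, and let the square have side at least $2\ell$. The least number of stations per unit area that covers all trips of length at least $\ell$ is of order
$$\frac1{r^2}\left(1+\sqrt{\frac{r\ln(2\ell/r)}{\varepsilon\ell}}\right).$$
The same order is needed to cover any fixed fraction of a uniform flow of trips with lengths between $\ell$ and $2\ell$. For long trips and small tolerances, lattice layouts need polynomially more stations. Our layouts place stations where many lines with integer coefficients meet. The lower bound uses the crossing number inequality.

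## 1. Introduction

This paper determines the order of the number of stations that the RSLP-R requires in the plane, as a function of vehicle range, trip length and driver tolerance. In the RSLP-R, a trip is covered if it can be driven through open stations, without running out of fuel, on a route that is not much longer than the shortest one. Stations are expensive and detours are unpopular, so a planner needs to know how one can be exchanged for the other.

Kuby and Lim (2005) introduced flow refueling on fixed paths, and Kim and Kuby (2012) allowed deviations. Yıldız, Arslan, and Karaşan (2016) solved the resulting problem by branch-and-price. Arslan, Karaşan, Mahjoub, and Yaman (2019) gave a formulation based on length-bounded cuts, whose speed allowed them to trace coverage against tolerance and to tabulate the detours actually driven. In their California study with a range of 100 km, they report full coverage with 30 stations at zero tolerance and with 15 stations at 50% tolerance. Later work treats capacities (Nordlund, Tassiulas, and Lange 2023) and the strength of the formulations (Sugishita, Carvalho, and Atallah 2024). We are not aware of an earlier tight bound for the trade-off itself.

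A second stream of research concerns short routes in geometric networks. The closest work is by Aldous and Kendall (2008). They show that a Poisson line pattern gives routes whose mean excess length is logarithmic in the trip length, with a bound inversely proportional to the intensity of the lines. Aldous and Lando (2015) study network length against stretch. Le and Solomon (2019) study the number of edges of spanners with Steiner points. Bhore et al. (2026) count the Steiner points of noncrossing spanners and relate their number to incidences between disks and tubes. In the RSLP-R, by contrast, roads and crossings are free, but every route must meet a station once per tankful.

In this study, we take $r$ as the unit of length and show that $\rho$ stations per unit area, for $\rho$ above an absolute constant, can keep the detour of every trip of length about $\ell\ge1$ within order
$$\ln(2\ell)/\rho^{2},$$
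and that no layout does better. A lattice of stations leaves a worst detour of order at least $\ell/\rho^2$ when $\ell\ge2$. Giving each Poisson line its own stations leads, through the estimate of Aldous and Kendall, to a mean of order $\ln(2\ell)/\rho$. Our construction has the better dependence on both parameters at once. It uses about $\rho^2$ units of line length per unit area, and a typical station is shared by about $\rho$ lines.

Several ingredients have known origins. Lines with integer coefficients that meet at rational abscissae underlie the sharp examples for the theorem of Szemerédi and Trotter (1983) and Wolff's (1999) example for Furstenberg sets. Kallenberg (1977) built line processes from random lattices. The mean size of the smallest denominator in a short interval was estimated by Kruyswijk and Meijer (1977). Using two lattices so that one is good where the other is bad recalls Peres's dense forest (see Bishop 2011). We also use a stopping argument of Calderón–Zygmund type and Székely's (1997) crossing number method.

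Section 2 states the results, Section 3 constructs the layout, and Section 4 gives the lower bound. The propositions are proved in the Appendix.

## 2. Definitions and Main Results

### 2.1. The Planar Model

The territory is $\Omega=[0,L]^2$ with Euclidean distances. A demand is a pair $q=(o_q,d_q)\in\Omega^2$. Its length is $|o_q-d_q|$, and its direction is the unit vector $e_q$ from $o_q$ to $d_q$. Throughout,
$$0<\varepsilon\le1,\qquad \ell\ge r>0,\qquad L\ge2\ell,\qquad K=\ell/r .$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A finite set $X\subset\Omega$ *covers* $q$ if there is a polygonal route $o_q,v_1,\dots,v_k,d_q$, with $k\ge1$ and all $v_i\in X$, such that

- its first and last legs have length at most $r/2$;
- its other legs have length at most $r$;
- its total length is at most $(1+\varepsilon)|o_q-d_q|$.

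The set $X$ *weakly covers* $q$ if this holds with $r$ in place of $r/2$.

Covering is the notion of feasibility of Arslan et al. (2019), including their half-tank convention.

Let $Q_\ell$ be the set of demands with length in $[\ell,2\ell]$. Flow is measured by Lebesgue measure $\mu$ on $\Omega^2$. We have
$$cL^2\ell^2\le\mu(Q_\ell)\le3\pi L^2\ell^2. \tag{1}$$
The lower bound already holds for the demands with length in $[3\ell/2,7\ell/4]$, since each such displacement vector admits origins of area at least $(L/8)^2$. Define
$$\sigma=\frac1{r^2}\left(1+\sqrt{\frac{\ln 2K}{\varepsilon K}}\right).$$

### 2.2. The Trade-off

**Theorem 1.** *Some set of at most $C\sigma L^2$ stations covers every demand of length at least $\ell$.*

**Theorem 2.** *If $X$ weakly covers a fraction $\gamma$ of $\mu(Q_\ell)$, then $|X|\ge c\gamma\sigma L^2$.*

There are thus two regimes. When the permitted detour $\varepsilon\ell$ is at least of order $r\ln 2K$, the range alone determines the order of the density. Below this threshold, the density is of order $r^{-3/2}\sqrt{\ln(2K)/(\varepsilon\ell)}$.

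The theorems also give the optimal value of the maximum covering problem, and they apply to finite instances.

**Proposition 1.** *There is an absolute constant $C'$ such that, for $p\ge C'\sigma\ell^2$, the largest fraction of $\mu(Q_\ell)$ that $p$ stations can cover is of order $\min\{1,p/(\sigma L^2)\}$.*

The same holds for any flow whose density on $Q_\ell$ varies by a bounded factor, with constants depending on that factor. An example is a gravity flow with uniform population and a fixed power-law decay.

**Proposition 2.** *Let $\varepsilon\le1/2$. Take as road network the complete graph, with Euclidean arc lengths, on a square grid that subdivides $\Omega$ with mesh $\eta\le\varepsilon r/32$. Take as demands all node pairs at distance at least $\ell$. Then the set-covering version of the RSLP-R has optimal value of order $\sigma L^2$.*

Next, we compare with lattice layouts, such as square or hexagonal ones.

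**Proposition 3.** *Let $\ell\ge2r$ and $\varepsilon<1/4$. Suppose that $X$ covers every demand of length at least $\ell$ and lies in a translate of a lattice with $\nu$ points per unit area. Then $\nu\ge1/(9r^2\sqrt\varepsilon)$.*

Such a lattice is denser than $\sigma$ by a factor of order at least $\min\{\varepsilon^{-1/2},\sqrt{K/\ln 2K}\}$.

## 3. Locating the Stations

In this section, we choose the unit of length so that $r=50$. Let $N_0=2^{n-1}$ be the least power of two that is at least $\ell$, so that $n\le C\ln2K$.

A *dyadic interval* has the form $[j2^i,(j+1)2^i)$ with integers $j$ and $i\ge0$. A *cell* is a dyadic interval of length one. For a dyadic interval $I$, let $I^*$ be the concentric half-open interval of length $7|I|$.

Stations will be arranged in *columns* $\{x\}\times\eta\mathbb Z$. Such a column has spacing $\eta$ and *weight* $1/\eta$. We identify nonvertical lines with affine functions. A family of columns *serves* a line $M$ over an interval if, for each cell in that interval, some column contains a point $(x,M(x))$ with $x$ in the cell.

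**Definition 2.** A family of columns has *error at most* $e>0$ on a dyadic interval $I$ if, for every line $A$, it serves over $I^*$ some line $M$ with
$$|M(x)-A(x)|\le\sqrt{e|I|}\qquad\text{for all }x\in I^* .$$

Adding columns preserves this property. We will see that the detour of a trip is bounded, up to a constant factor, by the sum of the errors on the dyadic intervals around its two ends.

### 3.1. Serving Most Origins

For $\alpha\in\mathbb R$ and $B\ge1$, consider the lattice
$$\Lambda(\alpha,B)=\{(B(a+b\alpha),\,b/B):a,b\in\mathbb Z\},$$
which has determinant one. Let $T(\alpha,B)$ be the reciprocal of the length of its shortest nonzero vector.

**Proposition 4.** *Every point of the plane is within distance $2T(\alpha,B)$ of $\Lambda(\alpha,B)$. If $\alpha$ is uniform modulo one, then $\mathbb E\,T\le3$, and two independent copies satisfy $\mathbb E\min\{T',T''\}^2\le5$.*

We use this proposition in two ways. It gives each cell an abscissa at which the lines of an integer family meet in large groups. It also shows that the same family approximates arbitrary lines at all scales. Put
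$$\omega(s)=1/n+1/s,\qquad C_0=4000 .$$

**Proposition 5.** *Let $J$ be a dyadic interval with $|J|\le N_0$, and let $\rho\ge1$. There are a finite family of columns and numbers $e(I)>0$, indexed by the dyadic intervals $I\subseteq J$, such that the family has spacings at most $\sqrt{N_0}$, total weight at most $C_0\rho|J|$, and error at most $e(I)$ on each $I$, and*
$$\sum_{I\subseteq J}\omega(|I|)\,|I|\,e(I)\le C_0|J|/\rho^2. \tag{2}$$

### 3.2. Serving All Origins

Inequality (2) controls the errors on average over $J$. We repair the exceptional parts of $J$ recursively, doubling $\rho$ each time.

**Proposition 6.** *Proposition 5 remains true with total weight at most $2C_0\rho|J|$ and with (2) replaced by*
$$\sum_{I:\,x\in I\subseteq J}\omega(|I|)\,e(I)\le6C_0/\rho^2\qquad\text{for every }x\in J. \tag{3}$$

The two terms of $\omega$ give, respectively,
$$\sum_{I:\,x\in I\subseteq J}e(I)\le Cn/\rho^2\qquad\text{and}\qquad e(I)\le C|I|/\rho^2. \tag{4}$$

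Apply Proposition 6 to each dyadic interval of length $N_0$ that meets $[0,L]$. Let $Y$ be the set of points of all the resulting columns that lie in $[0,L]\times[-L,2L]$.

### 3.3. Routing

**Proposition 7.** *There is an absolute constant $\rho_0$ with the following property. If $\rho\ge\rho_0$, then every demand $q\in Q_\ell$ whose slope lies in $[-1,1]$ has a route through at least one point of $Y$, with all stops in $Y$, all legs at most $r/2$, and length at most $|o_q-d_q|+Cn/\rho^2$.*

*Proof of Theorem 1.* Take $\rho=C(1+\sqrt{n/(\varepsilon\ell)})$, with $C$ so large that Proposition 7 applies and gives a detour of at most $\varepsilon\ell$. Then $\rho\le C\sigma$ in our units.

The intervals used have total length at most $L+N_0\le2L$, so the columns have total weight at most $4C_0\rho L$. Each spacing $\eta$ is at most $L$, so its column contributes at most $3L/\eta+1\le4L/\eta$ points. Hence $|Y|\le C\sigma L^2$.

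Add the reflection of $Y$ in the diagonal, which handles the remaining directions. Then move every point to its nearest point of $\Omega$. This map fixes origins and destinations and lengthens no leg. The resulting set covers $Q_\ell$.

A longer demand splits into collinear demands of $Q_\ell$. Concatenate their routes and omit the splitting points. At each splitting point, two legs of length at most $r/2$ are replaced by one leg of length at most $r$, and the total length does not increase. ∎

## 4. Lower Bound

In this section, $r=1$ and so $\ell=K$. Fix a set $X$ of $p$ stations, and let $S\subseteq Q_\ell$ be the set of demands that it weakly covers. We begin with two bounds obtained by examining one station at a time.

**Proposition 8.** *We have $\mu(S)\le CpK^2$ and $\mu(S)\le CpK^4\sqrt\varepsilon$.*

For long trips, we must use the interaction between routes. Suppose that $K\ge2^{10}$. A *scale* is a power of two $s$ with $64\le s\le K/4$. Let $n'\ge c\ln2K$ be the number of scales, and put
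$$\kappa=64\varepsilon K/n'.$$
A *link* is a segment of length at most one that joins two distinct stations. The next proposition finds a single scale at which many routes have many nearly collinear legs.

**Proposition 9.** *Suppose that $\kappa\le1/4$. There are a scale $s$ and a set $S'\subseteq S$, with $\mu(S')\ge\mu(S)/2$, such that each $q\in S'$ can be assigned $s/16$ marked links, measurably in $q$, with the following properties. Here $\theta=\sqrt{2\kappa/s}<1/10$.*

*(a) Each marked link makes an angle of at most $2\theta$ with $e_q$ and lies in the tube*
$$\{o_q+te_q+z:0\le t\le3s,\ |z|\le3s\theta\}.$$

*(b) Any two points on different marked links of $q$ are more than one unit apart, and the line through them makes an angle of at most $4\theta$ with $e_q$.*

By (a), one link can be marked by only a small flow, so there must be many links. By (b), these links seldom cross. Both facts can hold only if there are many stations, however unevenly they are distributed.

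**Proposition 10.** *In the setting of Proposition 9, $p\ge c\,\mu(S')/(K^2\sqrt\kappa)$.*

*Proof of Theorem 2.* Put $m=\mu(S)/K^2$. By (1), $m\ge c\gamma L^2$. Proposition 8 gives $p\ge cm$, so it remains to show that
$$p\ge cm\sqrt{\ln(2K)/(\varepsilon K)} .$$
If $K<2^{10}$, this follows from the second bound of Proposition 8. Otherwise, it suffices to show that $p\ge cm/\sqrt\kappa$. For $\kappa>1/4$, this follows from $p\ge cm$. For $\kappa\le1/4$, it follows from Propositions 9 and 10. ∎

## 5. Conclusions

We have determined, up to absolute constants, the trade-off between stations, range and tolerance for the RSLP-R in a Euclidean square, for trips at least as long as the range. A permitted detour of order $r\ln(2\ell/r)$ already brings the station density down to its minimum order $r^{-2}$. For smaller detours, the density grows as the inverse square root of the detour. Covering a fixed fraction of a uniform flow saves only a constant factor over covering all of it.

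The model is idealized, and we have not optimized the constants, which are large. The results do not predict station counts on a sparse road network such as that of California, where even zero tolerance needs only finitely many stations. Future work could address the leading constants, and the effect of station capacities, since our layouts depend on many routes sharing each station.

## Appendix. Proofs of Propositions

Propositions 1 and 2 use the theorems. Propositions 3 through 10 do not.

**Proof of Proposition 1.** The upper bound is Theorem 2. For the lower bound, let $C$ be the constant of Theorem 1 and take $C'=4C$. Apply Theorem 1 to a subsquare of side $L'=\min\{L,\sqrt{p/(C\sigma)}\}\ge2\ell$. By (1), its demands carry a fraction at least $c(L'/L)^2$ of the flow. ∎

**Proof of Proposition 2.** Apply Theorem 1 with range $r/2$ and tolerance $\varepsilon/2$. This uses at most $C\sigma L^2$ stations. For a demand of length $D\ge\ell$, choose a feasible route with the fewest stops, say $k$. Any two consecutive legs between stations have total length above $r/2$, since otherwise a stop could be omitted. Hence $k\le6D/r+2\le8D/r$.

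Move every station to its nearest node. The route grows by at most $2\eta k\le\varepsilon D/2$. Its end legs are now at most $r/4+\eta\le r/2$, and its other legs are at most $r/2+2\eta\le r$. This proves the upper bound.

Conversely, suppose that $X$ covers all node pairs at distance at least $\ell$. Take a demand in $\Omega$ of length $D\in[3\ell/2,2\ell]$. The nodes nearest to its ends are at least $\ell$ apart. Take their route and restore the original ends. All legs are then at most $r$, and the length is at most
$$(1+\varepsilon)(D+2\eta)+2\eta\le(1+2\varepsilon)D .$$
These demands form a constant fraction of $Q_\ell$. Theorem 2, with tolerance $2\varepsilon$, completes the proof. ∎

**Proof of Proposition 3.** Let $k$ be the number of unit vectors that are directions of nonzero lattice vectors of length at most $r$. We have $k\ge2$, since a demand of length $\ell$ needs a leg between stations. Some direction makes an angle of at least $\pi/k$ with all $k$ of them. Take a demand of length $\ell$ in that direction.

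The legs between stations have total length at least $\ell-r\ge\ell/2$. Projecting the route onto the direction of the demand shows that its detour is at least
$$(\ell/2)(1-\cos(\pi/k))\ge\ell/k^2 .$$
Therefore $k\ge\varepsilon^{-1/2}>2$.

Let $a\le r$ be the length of a shortest nonzero lattice vector. The lattice lies on parallel lines at distance $1/(\nu a)$ from each other, with spacing $a$ on each line. Since $k>2$, this distance is at most $r$. Hence $k\le(2r\nu a+1)(2r/a+1)\le9\nu r^2$. ∎

**Proof of Proposition 4.** A shortest vector has length $1/T$, and Minkowski's theorem gives $1/T\le4T/\pi$. The lattice lies on parallel lines at distance $T$ from each other, with spacing $1/T$ on each line. Every point is therefore within $T/2+2T/\pi<2T$ of the lattice.

Let $u\ge1$. A nonzero vector of length below $1/u$ has $b\ne0$, because $B\ge1$. Up to sign, it has $1\le b<B/u$, and $b\alpha$ is within $1/(uB)$ of an integer. For each $b$, the latter event has probability at most $2/(uB)$. Thus $\Pr(T>u)\le2/u^2$, and
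$$\mathbb E\,T\le1+\int_1^\infty2u^{-2}\,du=3,\qquad \mathbb E\min\{T',T''\}^2\le1+\int_1^\infty 2u\cdot4u^{-4}\,du=5.\qquad∎$$

**Proof of Proposition 5.** Put $N=|J|$ and $h=\sqrt N/\rho$. Choose $\xi$ uniformly in $[0,1)$, and let $\alpha(x)=\xi+x/N$. Consider the lines
$$M_{a,b}(x)=h\,(a+b\,\alpha(x)),\qquad a,b\in\mathbb Z .$$

*Columns.* Fix a cell $[j,j+1)\subset J^*$, and let $T=T(\alpha(j),\sqrt N)$. By Proposition 4, the disk of radius $2T$ centered at $(-4T,8T)$ contains a point
$$(u,v)=\big(\sqrt N(a+b\alpha(j)),\ b/\sqrt N\big)$$
with $a,b\in\mathbb Z$. On this disk, $0<-u<v\le10T$. Hence $x=j-u/v$ lies in the cell, and $1\le b\le10T\sqrt N$. Moreover,
$$a+b\alpha(x)=\frac u{\sqrt N}+\frac{v\sqrt N}{N}\cdot\frac{-u}{v}=0 .$$
So $\alpha(x)=-a/b$, and every line $M_{a',b'}$ takes at $x$ a value in $(h/b)\mathbb Z$.

We open the column $\{x\}\times(h/b)\mathbb Z$. Its spacing is at most $\sqrt{N_0}$, and its weight is at most $10T\rho$, a quantity with mean at most $30\rho$. The $7N$ columns obtained in this way serve all the lines $M_{a,b}$ over $J^*$.

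*Errors.* Let $I\subseteq J$ be dyadic, with length $s$ and midpoint $z$. Put $B=\sqrt{N/s}$ and $T_I=T(\alpha(z),B)$. If $(u,v)$ is the point of $\Lambda(\alpha(z),B)$ with coefficients $a,b$, then $M_{a,b}$ has value $u\sqrt s/\rho$ at $z$ and slope $v/(\rho\sqrt s)$.

By Proposition 4, any line $A$ is therefore matched by some $M_{a,b}$ to within $2T_I\sqrt s/\rho$ in value at $z$ and $2T_I/(\rho\sqrt s)$ in slope. On $I^*\subseteq J^*$, the two lines differ by at most $9T_I\sqrt s/\rho$. The error on $I$ is thus at most $81T_I^2/\rho^2$.

*Two shifts.* Take the union of the families for two independent choices of $\xi$, and set
$$e(I)=81\min\{T_I',T_I''\}^2/\rho^2 .$$
The total weight is bounded by a random variable with mean at most $420\rho N$. Also $\mathbb E\,e(I)\le405/\rho^2$, and the sum of $\omega(s)$ over $s=1,2,4,\dots,N$ is at most $3$. So the left side of (2) has mean at most $1215N/\rho^2$. By Markov's inequality, for some outcome both quantities are at most three times these bounds. ∎

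**Proof of Proposition 6.** We use induction on $|J|$, for all $\rho\ge1$ simultaneously. Start with the family of Proposition 5. Call a dyadic interval $I\subseteq J$ *bad* if
$$\sum_{I':\,I\subseteq I'\subseteq J}\omega(|I'|)e(I')>4C_0/\rho^2 .$$
Dyadic subintervals of bad intervals are bad.

The left side of (2) is the integral over $J$ of the left side of (3). Hence the maximal bad intervals, which are disjoint, have total length at most $|J|/4$. In particular, they are shorter than $J$, and there are none if $|J|=1$.

Apply the induction hypothesis, with parameter $2\rho$, to each maximal bad interval. Add the resulting columns, and use the resulting numbers $e(I)$ for all dyadic subintervals of that interval. The total weight is at most
$$C_0\rho|J|+2C_0(2\rho)|J|/4=2C_0\rho|J| .$$
For any $x\in J$, the intervals containing $x$ that are not bad contribute at most $4C_0/\rho^2$ to (3). The bad ones now contribute at most $6C_0/(2\rho)^2$. The sum is below $6C_0/\rho^2$. ∎

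**Proof of Proposition 7.** Reversing the demand if necessary, let its ends have abscissae $x_0<x_1$. Let $A$ be the line through them, with slope $\beta\in[-1,1]$. The difference $\Delta=x_1-x_0$ lies in $[35,2\ell]$. Write $\Delta/2=u2^m$ with $4\le u<8$ and an integer $m\ge2$.

*Windows.* Define
$$z_i=x_0+u2^i,\qquad z_{2m-i}=x_1-u2^i\qquad(0\le i\le m).$$
The window $[z_{k-1},z_k]$, for $1\le k\le2m$, has length $s_k\in[4,\Delta/4]$. Consecutive lengths differ by a factor of at most two.

Let $I_k$ be the dyadic interval with $s_k<|I_k|\le2s_k$ that contains $x_0$ if $k\le m$, and $x_1$ if $k>m$. Then $|I_k|\le N_0$, and $I_k^*$ contains the $k$th window extended by $s_k/4$ on both sides. Put $w_k=\sqrt{e(I_k)|I_k|}$ and $w_0=w_{2m+1}=0$. The intervals $I_1,\dots,I_m$ are distinct, and so are $I_{m+1},\dots,I_{2m}$. Hence (4) gives
$$\sum_{k=1}^{2m}w_k^2/s_k\le Cn/\rho^2,\qquad w_k\le Cs_k/\rho. \tag{5}$$

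*A zigzag of served lines.* Let $W_k=5(w_k+w_{k+1})$ for $0\le k\le2m$. Let $Z_k$ be the affine function with
$$Z_k(z_{k-1})=(-1)^{k-1}W_{k-1},\qquad Z_k(z_k)=(-1)^kW_k .$$
By Definition 2, some line $M_k$ is served over $I_k^*$ and satisfies $|M_k-A-Z_k|\le w_k$ there.

Let $1\le k<2m$ and $t_k=\min\{s_k,s_{k+1}\}/4$. The functions $Z_k$ and $Z_{k+1}$ agree at $z_k$. Their slopes have opposite signs, with magnitudes at least $W_k/s_k$ and $W_k/s_{k+1}$. At the two points $z_k\pm t_k$, their difference therefore has opposite signs and magnitude at least $W_k/4>w_k+w_{k+1}$. So $M_k$ and $M_{k+1}$ cross at some $c_k$ with $|c_k-z_k|<t_k$.

Set $c_0=z_0$ and $c_{2m}=z_{2m}$. Define a continuous function $g$ by $g=M_k$ on $[c_{k-1},c_k]$. Extend it linearly on $[x_0,c_0]$ and $[c_{2m},x_1]$ so that its graph ends at the two ends of the demand.

*Length.* The piece $[c_{k-1},c_k]$ has length between $s_k/2$ and $3s_k/2$. On it,
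$$|g'-\beta|\le\frac{W_{k-1}+W_k+2w_k}{s_k}\le\frac{12(w_{k-1}+w_k+w_{k+1})}{s_k}.$$
The two end pieces have length $u=s_1=s_{2m}$. On them, $|g'-\beta|$ is at most $6w_1/s_1$ and $6w_{2m}/s_{2m}$, respectively. By (5),
$$\int_{x_0}^{x_1}(g'-\beta)^2\le Cn/\rho^2,\qquad |g'-\beta|\le C/\rho .$$
We choose $\rho_0$ so that the last bound is at most one.

The second derivative of $t\mapsto\sqrt{1+t^2}$ is at most one, and $\int(g'-\beta)=0$. Expanding at $\beta$ shows that the graph of $g$ has length at most
$$|o_q-d_q|+\tfrac12\int(g'-\beta)^2\le|o_q-d_q|+Cn/\rho^2 .$$

*Stops.* For every cell contained in one of the pieces $[c_{k-1},c_k]$, select a column point on $M_k$ above that cell. These points lie on the graph of $g$. They belong to $Y$, because $|g-A|\le\Delta\le L$.

Each piece has length at least two, so it contains a cell, and at most one cell is skipped between consecutive selected cells. Consecutive stops thus differ in abscissa by less than $3$. The first and last stops are within $u+2<10$ of $x_0$ and $x_1$ in abscissa. Since $|g'|\le2$, every leg is shorter than $10\sqrt5<r/2$. The route is inscribed in the graph of $g$, so it is no longer than that graph. ∎

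**Proof of Proposition 8.** The origin of a demand in $S$ is within distance one of a station. For each origin, the possible destinations have area at most $3\pi K^2$. This proves the first bound.

For the second, suppose that a feasible route of $q$ visits the station $v$. Put $x=|v-o_q|\le4K$, and let $\psi\in[0,\pi]$ be the angle between $v-o_q$ and $e_q$. The detour is at least $x(1-\cos\psi)$ and at most $2\varepsilon K$. Hence $\psi\le\pi\sqrt{\varepsilon K/x}$. The demands that can use $v$ therefore have measure at most
$$\int_0^{4K}2\pi x\cdot4K^2\cdot\pi\sqrt{\varepsilon K/x}\,dx\le CK^4\sqrt\varepsilon.\qquad∎$$

**Proof of Proposition 9.** Fix $q\in S$ and a feasible route. Parametrize the route by arc length as $P:[0,\lambda]\to\mathbb R^2$, where $\lambda\ge K$. Put $Z(t)=P(t)-o_q-te_q$. Then
$$\int_0^\lambda|Z'|^2=\int_0^\lambda(2-2P'\cdot e_q)=2(\lambda-|o_q-d_q|)\le4\varepsilon K .$$
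Define
$$\Phi(t)=\sup_{t'\ne t}\frac{|Z(t')-Z(t)|}{|t'-t|}.$$
This is at most the larger of the two one-sided maximal functions of $|Z'|$. Each one-sided maximal operator has norm at most $2$ on $L^2$ (Hardy and Littlewood 1930). Hence $\int\Phi^2\le32\varepsilon K$, and at least half of the scales $s$ satisfy
$$\int_s^{2s}\Phi^2\le\kappa .$$

Take such a scale. Since $\theta^2=2\kappa/s$, we have $\Phi\le\theta$ on a subset of $[s,2s]$ of measure at least $s/2$. From this subset, choose greedily $s/16$ parameters that are pairwise at least $4$ apart and are not parameters of stops. This is possible because each choice excludes a set of measure at most $8$. Mark the legs that contain them. These legs are links, because the parameters lie in $[64,K/2]$ and every leg has length at most one.

Let $t$ be a chosen parameter. Then $|P'(t)-e_q|\le\Phi(t)\le\theta$. Since $Z(0)=0$, we also have $|Z|\le\theta(2s+1)$ on the whole leg containing $t$. This proves (a).

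Now let $t_1<t_2$ be parameters on two different marked legs, whose chosen parameters differ by $x\ge4$. Then $t_2-t_1\ge x-2$, and
$$|Z(t_2)-Z(t_1)|\le\theta(x+2)\le3\theta(t_2-t_1).$$
Thus $P(t_2)-P(t_1)=(t_2-t_1)(e_q+z)$ with $|z|\le3\theta<0.3$. This vector has length above $1.4$ and makes an angle of at most $\arcsin3\theta\le4\theta$ with $e_q$. This proves (b).

Finally, let $S_s$ be the set of demands in $S$ that admit $s/16$ links satisfying (a) and (b). There are finitely many sets of links, and each imposes a semialgebraic condition on $q$. So $S_s$ is measurable, and assigning to each demand the first suitable set in a fixed order is a measurable choice. Every demand of $S$ belongs to at least half of the sets $S_s$. One of them therefore has measure at least $\mu(S)/2$. ∎

**Proof of Proposition 10.** We may assume that $\mu(S')>0$. We use the following estimate, obtained in polar coordinates. Suppose that the direction of a demand in $Q_\ell$ is restricted to angular measure $\phi$ and that, for each direction, its origin is restricted to area $a$. Then these demands have measure at most $2K^2a\phi$.

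*Flow on a link.* Let $w(f)$ be the measure of the demands in $S'$ that mark the link $f$. By (a), their directions are restricted to angular measure $8\theta$. For each direction, their origins are restricted to area $Cs^2\theta$. Since $s\theta^2=2\kappa$, there is an absolute constant $C_1$ such that
$$w(f)\le W:=C_1s\kappa K^2,\qquad\text{while}\qquad\sum_fw(f)=\mu(S')\,s/16. \tag{6}$$

*Intersections.* For $q,q'\in S'$, let $\chi(q,q')$ count the pairs $(f,f')$ of intersecting closed segments in which $f$ is marked by $q$ and $f'$ by $q'$. By (b), any link meets at most one marked link of a given demand. Hence $\chi\le s/16$.

If $\chi\ge2$, there are two intersection points that lie on different marked links of $q$ and also on different marked links of $q'$. By (b), the lines of $q$ and $q'$ then make an angle of at most $8\theta$.

Fix $q$. If $\chi(q,q')\ge1$, the two tubes meet, so $|o_q-o_{q'}|\le7s$. Such demands $q'$ have measure at most $Cs^2K^2$. If $\chi(q,q')\ge2$, then in addition the direction of $q'$ is restricted to angular measure $C\theta$, and $o_{q'}$ is within $30s\theta$ of the line of $q$. Such demands have measure at most $Cs^2\theta^2K^2\le Cs\kappa K^2$. Since $\kappa\le1$, we obtain
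$$\sum_{(f,f'):\,f\cap f'\ne\emptyset}w(f)w(f')=\iint\chi\,d\mu\,d\mu\le C\mu(S')s^2K^2. \tag{7}$$

*A random graph.* Put $m'=\mu(S')/K^2$. Form a simple graph on $X$ by including each link $f$ independently with probability $w(f)/W$. By (6), its expected number of edges is at least $cm'/\kappa$. By (7), its expected number of intersecting pairs of distinct edges is at most $Cm'/\kappa^2$.

A sufficiently small perturbation puts the vertices in general position and keeps disjoint segments disjoint. The number of intersecting pairs therefore bounds the crossing number from above.

The crossing number inequality (Ajtai et al. 1982; Leighton 1983) states that a simple graph with $p$ vertices and $k\ge4p$ edges has crossing number at least $k^3/(64p^2)$. For every $k$, the crossing number is thus at least $k^3/(64p^2)-p$. Taking expectations and applying Jensen's inequality gives
$$(cm'/\kappa)^3\le64p^3+Cp^2m'/\kappa^2 .$$
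One of the two terms on the right is at least half of the left side. Hence $p\ge cm'/\kappa$ or $p\ge cm'/\sqrt\kappa$. Since $\kappa\le1$, both cases give the result. ∎
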